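# Stability analysis of a repeated greedy reconstruction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy reconstruction algorithm of Maday and Salomon designs $K$ experiments in one sweep over $K$ basis matrices. Since its fitting step is a least-squares problem, the sweep can be restarted while keeping the controls already computed. We determine what this gains for identifiable linear systems when the subproblems are solved exactly. After $s\le K$ sweeps, the logarithm of the worst-case stability constant of the online problem is, up to absolute factors, $sK^{1/s}(\ln K)^{1-1/s}$ for $s\le\ln K$, and $(\ln K)^2/\ln(2+s/\ln K)$ otherwise. If each matrix is instead treated $s$ times in a row, with $2\le s\le K$, this becomes $(\ln K)^2/\ln s$. No order of $O(K)$ steps fixed in advance has a polynomial worst-case constant. A simple offline test, however, gives the bound $2K^{3/2}$ with fewer than $2K$ experiments.

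## 1. Introduction

How accurately an operator can be identified depends on the controls used to probe it. For quantum systems, Maday and Salomon [13] proposed to compute these controls offline by a greedy reconstruction (GR) algorithm. The unknown operator is expanded in $K$ given matrices, which are visited one after another. At each visit, a fitting step imitates the current matrix by the preceding ones, and a discriminatory step finds the control that best exposes the imitation. The measurements are then fitted online by least squares.

Buchwald, Ciaramella and Salomon [2] proved that, for observable linear systems, these controls make the online problem uniquely solvable. They also introduced an optimized version (OGR) that reorders the matrices, and they treated nonlinear dynamics in [3]. Unique solvability leaves open how strongly noise or an incomplete ansatz affects the result. This is measured by a stability constant $\Lambda$, defined in Section 3.

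For scalar observations, a GR sweep is the point selection of the empirical interpolation method [1]. Its Lebesgue constant is at most $2^K-1$, and this bound is attained [12]. Two kinds of remedies are known. The first is to take more samples. Least-squares residuals are used to select them in [4], and random oversampling is analyzed in [14]. A barrier method with weights and a suitable reference measure gives a constant $O(\sqrt K)$ from $O(K)$ samples [5, Remark 1.5]. The second remedy is to exchange nodes, which gives a linear Lebesgue constant [16]. These guarantees concern selection rules other than that of the GR algorithm.

The formulation in [2] suggests a more direct remedy, because its two steps make sense for any number of previously computed controls. *What happens if one simply runs the algorithm again?* We are not aware of earlier work on this question.

We answer it for linear systems by matching upper and lower bounds on the worst case of $\ln\Lambda$. The order of the visits turns out to be decisive. For a budget of $2K$ experiments, the results are the following.

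| Order of the visits | Worst-case $\Lambda$ |
|---|---|
| $1,2,\dots,K,1,2,\dots,K$ | $\exp\Theta(\sqrt{K\ln K})$ |
| $1,1,2,2,\dots,K,K$ | $\exp\Theta((\ln K)^2)$ |
| best order fixed in advance | $\exp\Theta((\ln K)^2)$ |
| order chosen by Algorithm 5.1 | at most $2K^{3/2}$ |

The upper bounds allow vector observations and any weakly compact set of controls. The lower bounds occur already for fully observed systems with controls in the unit ball of $L^2$, and they do not depend on how ties are broken.

Section 2 collects the notation, and Section 3 defines the repeated algorithm. Section 4 contains the stability analysis. Section 5 presents the adaptive rule, and Section 6 concludes.

## 2. Notation

Throughout, $K\ge4$. We write $|\cdot|$ for the Euclidean norm and $\#U$ for the cardinality of a set $U$. The canonical vectors are $e_k$, and $V_k=\operatorname{span}\{e_1,\dots,e_k\}\subset\mathbb R^K$, with $V_0=\{0\}$. The restriction of $f\in\mathbb R^K$ to an index set $U$ is $f_U$. The relation $a\lesssim b$ means that $a\le cb$ for an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

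## 3. Linear-quadratic problems and repeated greedy reconstruction

As in [2, Section 4], consider
$$\dot y=Ay+B^\star\epsilon\quad\text{on }(0,T],\qquad y(0)=y_0 .$$
The matrix $A\in\mathbb R^{N\times N}$ is known, $B^\star\in\mathbb R^{N\times M}$ is unknown, and $\epsilon$ belongs to a nonempty weakly compact set $E_{ad}\subset L^2(0,T;\mathbb R^M)$. An experiment returns $Cy_T(B^\star,\epsilon)$, where $y_T$ is the final state and $C\in\mathbb R^{P\times N}$. Given $B_1,\dots,B_K$, set
$$B(f)=\sum_{k=1}^Kf_kB_k,\qquad \Gamma(\epsilon)f=\int_0^TCe^{(T-t)A}B(f)\epsilon(t)\,dt,\qquad \|f\|=\max_{\epsilon\in E_{ad}}|\Gamma(\epsilon)f| .$$
We assume that the problem is *identifiable*, meaning that $\|\cdot\|$ is a norm. Otherwise no family of admissible controls determines the coefficients.

Controls $\epsilon^1,\dots,\epsilon^n$, counted with multiplicity, define the quadratic form
$$Q(f)=\sum_{i=1}^n|\Gamma(\epsilon^i)f|^2,$$
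whose matrix is called $\widehat W$ in [2]. Initially $Q=0$. A *visit* to the index $k$ consists of two steps.

- **Fitting step.** Find the minimizer $r$ of $Q$ on $e_k+V_{k-1}$.
- **Discriminatory step.** Find $\epsilon\in E_{ad}$ with $|\Gamma(\epsilon)r|=\|r\|$, and append it to the controls.

The GR algorithm visits $1,\dots,K$ once each; see [2, Section 5]. More generally, a *schedule* is a finite sequence in $\{1,\dots,K\}$ that contains every index, with the first occurrences in increasing order. Lemma 4.1(a) below shows that $Q$ is positive definite on $V_k$ once $k$ has been visited. Hence $r$ is always unique.

For the final form $Q$, obtained from $n$ controls, define the *stability constant*
$$\Lambda=\max_{f\ne0}\frac{\|f\|}{\sqrt{Q(f)/n}} .$$
It links the online problem to the ideal goal formulated in [2], which is to minimize
$$F(\alpha)=\max_{\epsilon\in E_{ad}}|Cy_T(B^\star,\epsilon)-Cy_T(B(\alpha),\epsilon)| .$$

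**Lemma 3.1 (Error of the online reconstruction).** *Let $B^\star$ be arbitrary, and let the $n$ measurements have errors of root mean square $\xi$. The least-squares solution $\hat\alpha$ satisfies*
$$F(\hat\alpha)\le(1+\Lambda)\min_\alpha F(\alpha)+\Lambda\xi .$$
*If $B^\star$ lies in the span of $B_1,\dots,B_K$, equality holds for suitable errors.*

*Proof.* For any $\alpha$, the vector $(\Gamma(\epsilon^i)(\hat\alpha-\alpha))_i$ is an orthogonal projection of the data residual at $\alpha$. That residual has root mean square at most $F(\alpha)+\xi$. Thus $\|\hat\alpha-\alpha\|\le\Lambda(F(\alpha)+\xi)$, and the triangle inequality gives the estimate. For equality, take the errors $\Gamma(\epsilon^i)f$, where $f$ attains $\Lambda$. ∎

For a schedule $\pi$, let $\Lambda(\pi)$ be the supremum of $\Lambda$ over all identifiable problems with $K$ matrices, in all dimensions, and over all choices of maximizers. We write $\Lambda_{\rm sw}(K,s)$ when $\pi$ consists of $s$ sweeps $1,\dots,K$. We write $\Lambda_{\rm row}(K,s)$ when $\pi$ visits each index $s$ times in a row.

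## 4. Stability analysis

Two questions have to be settled.

1. How much of the instability left by earlier visits does a new visit remove?
2. For how long can a poorly measured direction escape the discriminatory step?

### 4.1. Upper bounds

John's theorem [11] provides a scalar product on $\mathbb R^K$ whose norm satisfies
$$\|f\|\le|f|_*\le\sqrt K\,\|f\| .$$
In this subsection, adjoints and determinants refer to this scalar product. Suppose that $Q$ is positive definite on $V_k$. Let $\Sigma_k(Q)$ be the inverse of the operator representing $Q|_{V_k}$, extended by zero on $V_k^\perp$. Equivalently,
$$w^*\Sigma_k(Q)w=\max\{(w^*f)^2:f\in V_k,\ Q(f)\le1\}.$$
For $x\ge0$, put
$$\lambda_k(Q)=\max\{\|f\|:f\in V_k,\ Q(f)\le1\},\qquad D_k(Q,x)=\log_K\det\bigl(I+K^{-x}\Sigma_k(Q)\bigr).$$
Both quantities are nonnegative, vanish for $k=0$, and do not increase when $Q$ increases. Moreover, $\Lambda=\sqrt n\,\lambda_K(Q)$ at the end of the run.

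Determinants are a classical measure of progress in sequential design [15]. Here we compare them across different scales $x$. The *ratio* of a visit is $\rho=\|r\|^2/Q(r)\in(0,\infty]$, the optimal discriminatory value divided by the optimal fitting value.

**Lemma 4.1 (Effect of one visit).** *Let $Q$ be positive definite on $V_{k-1}$, and let a visit to $k$ with ratio $\rho$ produce the form $Q^+$.*

*(a) The form $Q^+$ is positive definite on $V_k$, and*
$$\lambda_k(Q^+)\le2\lambda_{k-1}(Q)+1,\qquad D_k(Q^+,x)\le D_{k-1}(Q,x)+3 .$$

*(b) If $\rho<\infty$, then $Q$ is positive definite on $V_k$, and*
$$\lambda_k(Q)^2\le\lambda_{k-1}(Q)^2+\rho,\qquad D_k(Q,x)\le D_{k-1}(Q,x)+K^{1-x}\rho .$$

*(c) If $Q$ is positive definite on $V_{k'}$, where $k'\ge k$, and $\rho\ge K^{x+a+1}$, then*
$$D_{k'}(Q^+,x)\le D_{k'}(Q,x)-a .$$

*Proof.* Rescale $r$ so that $\|r\|=1$, and let $\ell(f)=(\Gamma(\epsilon)r)^\top\Gamma(\epsilon)f$, where $\epsilon$ is the new control. Then
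$$\ell(r)=1,\qquad |\ell(f)|\le\|f\|\le|f|_*,\qquad |r|_*^2\le K,\qquad Q^+\ge Q+\ell^2 .$$
The fitting step makes $r$ orthogonal to $V_{k-1}$ with respect to $Q$. For $f=v+tr$ with $v\in V_{k-1}$, this gives
$$Q(f)=Q(v)+t^2/\rho,\qquad Q^+(f)\ge Q(v)+(\ell(v)+t)^2. \tag{4.1}$$
We will repeatedly use the identity
$$\det(Y+ww^*)=(1+w^*Y^{-1}w)\det Y. \tag{4.2}$$

(a) Definiteness follows from (4.1). Define $J$ on $\mathbb R^K$ by $Jv=v-\ell(v)r$. Then $f=Jv+\ell(f)r$ and $\|Jv\|\le2\|v\|$, so (4.1) yields the bound on $\lambda_k$. By the Cauchy–Schwarz inequality, it also yields
$$\Sigma_k(Q^+)\preceq J\Sigma_{k-1}(Q)J^*+rr^* .$$
With $X=K^{-x}\Sigma_{k-1}(Q)$, we obtain from (4.2) that
$$K^{D_k(Q^+,x)}\le(1+K)\det(I+X^{1/2}J^*JX^{1/2}).$$
The map $J$ is the identity on a hyperplane and has norm at most $1+\sqrt K$. Hence $J^*J\preceq I+\beta uu^*$ for a unit vector $u$, where $1+\beta=(1+\sqrt K)^2$. Since $X^{1/2}(I+X)^{-1}X^{1/2}\preceq I$, the last determinant is at most $(1+\beta)\det(I+X)$. Finally, $(1+K)(1+\sqrt K)^2\le K^3$ for $K\ge4$.

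(b) The identity in (4.1) gives definiteness and, by the Cauchy–Schwarz inequality, the first bound. It also gives $\Sigma_k(Q)=\Sigma_{k-1}(Q)+\rho rr^*$. The second bound follows from (4.2).

(c) On $V_{k'}$ we have $K^{D_{k'}(Q,x)}=\det(Q+K^{-x}I)/\det Q$. Adding $\ell^2$ multiplies the numerator by at most $1+K^x\le K^{x+1}$. It multiplies the denominator by at least $1+\ell(r)^2/Q(r)=1+\rho$. ∎

Thus instability can grow quickly only through visits with a large ratio, and each such visit uses up instability that was already present. Comparing these two effects answers the first question.

**Lemma 4.2 (Upper bounds for repeated sweeps).** *Let $1\le s\le K$ and $b=(K/\ln K)^{1/s}$. Then*
$$\ln\Lambda_{\rm sw}(K,s)\le4sb\ln K .$$
*If $s\ge\ln K$, then also $\ln\Lambda_{\rm sw}(K,s)\lesssim(\ln K)^2/\ln(2+s/\ln K)$.*

*Proof.* Let $Q_j$ be the form after sweep $j$, and let $h_j(x)$ count the visits of that sweep with $\rho>K^x$. Apply Lemma 4.1(a) to these visits and Lemma 4.1(b) to the others. Induction along the sweep gives
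$$\lambda_K(Q_j)\le2^{h_j(x)}K^{1+x/2},\qquad D_K(Q_j,x+2)\le3h_j(x)+1. \tag{4.3}$$
Let $a>1$. Applying Lemma 4.1(c) with $k'=K$ to all later sweeps, we find
$$a\sum_{i>j}h_i(x+a+3)\le3h_j(x)+1 .$$
If $h_j(x)=0$, the sum vanishes, since it is an integer. In all cases, therefore,
$$\sum_{i>j}h_i(x+a+3)\le\frac4a\,h_j(x). \tag{4.4}$$

Take $a=4b$ and start from $h_1(0)\le K$. For $x=(s-1)(4b+3)$ we obtain $h_s(x)\le K/b^{s-1}=b\ln K$. Since $\Lambda\le K\lambda_K(Q_s)$ and $b\ge1$, estimate (4.3) gives
$$\ln\Lambda\le\bigl(b\ln2+2+\tfrac72(s-1)b\bigr)\ln K\le4sb\ln K .$$
This also proves the second claim for $\ln K\le s<4\ln K$, where $b\le e$.

For $s\ge4\ln K$, set
$$q=\Bigl\lfloor\frac{s}{4\ln K}\Bigr\rfloor,\qquad u=\Bigl\lfloor\frac{\ln K}{\ln(2q)}\Bigr\rfloor+1 .$$
Then $u\le3\ln K$, and so $1+uq\le s$. By (4.4) with $a=8$, one of the $q$ sweeps following sweep $j$ satisfies $h_i(x+11)\le h_j(x)/(2q)$. After $u$ applications we reach a sweep $j\le s$ with $h_j(11u)\le K/(2q)^u<1$. Monotonicity and (4.3) give $\Lambda\le K^{2+11u/2}$. The claim follows because $u\asymp\ln K/\ln(2+s/\ln K)$. ∎

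**Lemma 4.3 (Upper bound for visits in a row).** *For $2\le s\le K$, we have $\ln\Lambda_{\rm row}(K,s)\lesssim(\ln K)^2/\ln s$.*

*Proof.* Let $Q_k$ be the form after the last visit to $k$. Let $\rho_k$ be the smallest ratio among the visits to $k$ other than the first, and put $h(x)=\#\{k:\rho_k>K^x\}$. Consider the increment
$$D_k(Q_k,x+2)-D_{k-1}(Q_{k-1},x+2).$$
By Lemma 4.1 and monotonicity, it is always at most $3$. It is at most $1/K$ if $\rho_k\le K^x$, and at most $3-8(s-1)$ if $\rho_k>K^{x+11}$. Summing over $k$ gives
$$0\le1+3h(x)-8(s-1)h(x+11).$$
As the counts are integers, $h(x+11)\le h(x)/s$. Hence $h(11u)=0$ for $u=\lfloor\ln K/\ln s\rfloor+1$. Lemma 4.1(b) now yields $\lambda_K(Q_K)^2\le\sum_k\rho_k\le K^{1+11u}$, and $\Lambda\le K\lambda_K(Q_K)$. ∎

### 4.2. Systems with a hidden direction

We turn to the second question. Let $\ell_1,\dots,\ell_M$ be linear forms spanning the dual of $\mathbb R^K$, which we call *rows*. Consider
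$$N=P=M,\quad T=1,\quad A=0,\quad C=I,\quad B(f)=\operatorname{diag}(\ell_1(f),\dots,\ell_M(f)), \tag{4.5}$$
with $E_{ad}$ the closed unit ball of $L^2$. Then $\Gamma(\epsilon)f=B(f)\int_0^1\epsilon$ and $\|f\|=\max_i|\ell_i(f)|$. If a single row $\ell_i$ maximizes $|\ell_i(r)|$, the only optimal controls are the constants $\pm e_i$. The visit then *selects* this row, adding $\ell_i^2$ to $Q$.

For example, the rows $f_1,\dots,f_K$ show that
$$\Lambda_{\rm sw}(K,s)\ge\sqrt K,\qquad\Lambda_{\rm row}(K,s)\ge\sqrt K. \tag{4.6}$$
Larger constants come from the following structure.

**Definition 4.4 (Networks of blocks).** A *network of width $S$* is a family of disjoint sets $U\subset\{1,\dots,K\}$, called *blocks*, with these properties.

- Each block has at least $2048S$ elements. Of any two blocks, one lies entirely before the other. The last block is the *root*.
- Every other block $U$ has a *label* $j(U)\in\{1,\dots,S\}$ and a *parent set* $p(U)$. The latter is a union of later blocks, with $\#p(U)=\#U$.
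- The *children* of $U$ are the blocks $U'$ with $U\subset p(U')$. Their labels are $1,\dots,\tau(U)$, each occurring once. A block with $\tau(U)=0$ is a *leaf*. The root is not a leaf.

Put $g_U=\sqrt{\#U/32}$, so that $g_U^2\ge64S$. Let $H_U$ be the minimum of $g_{U_1}\cdots g_{U_d}$ over all chains of successive children $U_0,U_1,\dots,U_d=U$ starting at the root, with $H_{\rm root}=1$. The *gain* $H$ of the network is the minimum of $H_U$ over the leaves.

For each block $U$ other than the root, let $G_U:\mathbb R^U\to\mathbb R^{p(U)}$ be $g_U$ times the orthogonal discrete cosine transform. The entries of that transform are bounded by $\sqrt{2/\#U}$. Thus $G_U$ multiplies lengths by $g_U$, although its entries are bounded by $1/4$. Orthogonal matrices with small entries are also a known source of growth in Gaussian elimination [10].

With $\theta_j=\frac12+\frac1{2j}$, the rows of the network are:

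- **(R1)** $f_i$, for $i$ in a leaf or in no block;
- **(R2)** $\theta_{j(U)}\,(f_{p(U)}-G_Uf_U)_i$, for $i\in p(U)$;
- **(R3)** $\frac12(f_U-G_U^{-1}f_{p(U)})_i$, for $i\in U$.

The root has no rows (R2), and its rows (R3) are $\frac12f_i$. The rows (R3), together with the rows of indices in no block, form a nonsingular triangular system. Hence (4.5) is identifiable.

A schedule is *compatible* with the network if it visits each index of a block at most $S$ times, and if the following holds just before the $\nu$-th visit to any index of any block $U$.

- **(C1)** The number of past visits is constant on each block other than $U$, and it is constant on $p(U)$.
- **(C2)** If $\nu>\tau(U)>0$, then $U$ is not the root, and the indices in $p(U)$ have had at least $j(U)$ visits.

**Lemma 4.5 (The rows of the root are never selected).** *For a compatible schedule of length $n$, every run on the system of the network satisfies*
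$$\Lambda\ge\frac H2\sqrt{\frac n{SK}} .$$

*Proof.* A visit to an index $k$ in no block has $r=e_k$ and selects $f_k$. For $k$ in a block $U$, we prove by induction along the schedule that the $\nu$-th visit selects:

- the row (R1) at $k$, if $U$ is a leaf;
- the row (R2) at $k$ of the child with label $\nu$, if $\nu\le\tau(U)$;
- the row (R3) of $U$ at $k$, if $\nu>\tau(U)>0$.

*Step 1: the form $Q$ on $V_k$.* Rows of blocks after $U$ vanish on $V_k$. Indices in no block are decoupled, and $r$ vanishes on them.

Let $U'$ precede $U$. By (C1), its rows (R3) have all been selected equally often. Since $G_{U'}/g_{U'}$ is orthogonal, its selected rows (R2) and (R3) contribute
$$\sum_{i\in p(U')}\omega_i(f_i-z_i)^2,\qquad z=G_{U'}f_{U'} . \tag{4.7}$$
For fixed $U'$, the weight $\omega_i$ depends only on the number of past visits to $i$. It is at least $1/4$ if that number is at least $j(U')$. Otherwise it is zero, by (C2).

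On $V_k$ we have $f_{p(U)}=0$. By (C1), either all or none of the rows (R2) of $U$ have been selected, each once. Hence the rows of $U$ itself contribute a diagonal form in $f_U$.

*Step 2: the fitting step.* We minimize over the blocks $U'$ before $U$, in increasing order. We claim that, when $U'$ is reached, the terms containing $f_{U'}$ are (4.7) and $\kappa|f_{U'}|^2$, for some $0<\kappa\le S$. For a leaf, $\kappa$ is the number of visits to each of its indices.

Given the claim for $U'$, put $\eta=\kappa/g_{U'}^2\in(0,1/64]$. Then $\kappa|f_{U'}|^2=\eta|z|^2$, and minimization over $z$ gives
$$f_i-z_i=\frac{\eta}{\eta+\omega_i}\,f_i,\qquad i\in p(U'). \tag{4.8}$$
What remains is $\sum_i\frac{\eta\omega_i}{\eta+\omega_i}f_i^2$. These coefficients are at most $1$, and they are constant on each block other than $U$. If $j(U')=1$, they are positive at all visited indices. Every index before $U$ has been visited, and a block has at most $S$ children. This proves the claim by induction.

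After the elimination, the form in $f_U$ is diagonal. Therefore $r$ agrees with $e_k$ on $U$. By (4.8), $|r_{U'}|\le|r_{p(U')}|/g_{U'}$ for each earlier block. An index lies in at most $S$ parent sets, so $|r|^2-1\le|r|^2/64$. Consequently,
$$|r-e_k|\le1/\sqrt{63}<1/7 .$$

*Step 3: the discriminatory step.* We evaluate the rows at $r$.

The rows (R1) at $i\ne k$ have modulus at most $1/7$. By (4.8), so do the rows (R2) of earlier blocks at $i\ne k$. The rows (R3) of earlier blocks have modulus at most $|r|/16$. The rows (R2) of $U$ have modulus at most $1/4$, and its rows (R3) vanish at $i\ne k$. For a child of $U$ with label $j<\nu$, we have $\omega_k\ge1/4$, so its row (R2) at $k$ has modulus at most $1/16$.

Only the following rows remain: the row (R1) at $k$ if $U$ is a leaf, with value $1$; the rows (R2) at $k$ of the children with label $j\ge\nu$, with values $\theta_j$; and the row (R3) of $U$ at $k$, with value $1/2$. Since $\theta_j$ is strictly decreasing and exceeds $1/2$, the announced row is the unique maximizer. This completes the induction. By (C2), no row (R3) of the root is selected.

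*Step 4: the hidden direction.* Let $f=1$ on the root and $f=0$ outside the blocks. Define $f_U=G_U^{-1}f_{p(U)}$ for the other blocks, in decreasing order. Then $\|f\|\ge1/2$, and $f$ annihilates every selected row except the rows (R1) of the leaves. Since $\#p(U)=\#U$, induction gives $|f_U|^2\le\#U/H_U^2$. Hence $Q(f)\le SK/H^2$, which proves the lemma. ∎

### 4.3. Sharp stability estimates

It remains to fit networks of large gain into $K$ indices.

**Theorem 4.6 (Stability after $s$ sweeps).** *Uniformly for $1\le s\le K$,*
$$\ln\Lambda_{\rm sw}(K,s)\asymp
\begin{cases}
s\,K^{1/s}(\ln K)^{1-1/s}, & s\le\ln K,\\[4pt]
\dfrac{(\ln K)^2}{\ln(2+s/\ln K)}, & s\ge\ln K .
\end{cases}$$
*The lower bound holds for every run on a suitable system of the form (4.5).*

*Proof.* Lemma 4.2 gives the upper bounds. For the lower bounds we use one family of networks of width $s$.

*The networks.* Fix positive integers $m\ge2048s$, $t$, and $\gamma_1,\dots,\gamma_s$, with $\gamma_s=1$. A *word* is a finite nonincreasing sequence of letters in $\{1,\dots,s\}$. Its *weight* is the sum of $\gamma_j$ over its letters $j$.

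For $1\le j\le s$ and $0\le i<t$, let $\mathcal W_{j,i}$ be the set of words of weight $i$ with all letters at least $j$. This set is nonempty because $\gamma_s=1$. Assign $m$ indices to the empty word; they form the root. Assign $m$ indices to each word $wj$ with $w\in\mathcal W_{j,i}$; together they form the block $U_{j,i}$.

Give $U_{j,i}$ the label $j$, and let its parent set consist of the indices of the words in $\mathcal W_{j,i}$. This set is the root if $i=0$. Otherwise it is the union of the blocks $U_{j',i-\gamma_{j'}}$ with $j'\ge j$ and $\gamma_{j'}\le i$. Arrange the blocks as intervals, by decreasing weight of their words.

The block $U_{j,i}$ is a leaf if $i+\gamma_j\ge t$. Otherwise its children are $U_{j',i+\gamma_j}$ for $j'\le j$, so $\tau(U_{j,i})=j$. The root has $s$ children. While sweep $\nu$ passes through a block, earlier blocks have had $\nu$ visits and later blocks $\nu-1$. Thus (C1) and (C2) hold. If the network uses at most $K$ indices, Lemma 4.5 gives $\Lambda\ge H/2$.

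*Few sweeps.* Let $s\le c_0\ln K$, with $0<c_0<1$ a small absolute constant. Then $b=(K/\ln K)^{1/s}\ge K^{1/(2s)}\ge e^{1/(2c_0)}$. Choose $c_0$ so that $a=\lfloor10^{-5}b\rfloor\ge16$, and set
$$\beta=\bigl\lfloor\tfrac12\ln(a/2)\bigr\rfloor\ge1,\qquad t=s^2\beta a,\qquad m=2048s,\qquad \gamma_{s-q}=q\beta\quad(1\le q<s).$$
A word is determined by the multiplicities of its letters. Attach a unit cube to each vector of multiplicities and compare volumes with a simplex. Since $\sum_j\gamma_j\le t$, the number of words of weight less than $t$ is at most
$$\frac{(2t)^s}{s!\,(s-1)!\,\beta^{s-1}}\le s\beta(2e^2a)^s .$$
The number of indices is at most $2sm$ times this, namely
$$4096s^3\beta(2e^2a)^s\le\beta(10^5a)^s\le b^s\ln K=K .$$

Now let $i\ge t/2$ and $1\le q<s$. The words in $\mathcal W_{s-q,i}$ correspond to the nonnegative integer solutions of $\sum_{l=1}^ql\beta x_l\le i$, since the letter $s$ supplies the remaining weight. Their unit cubes cover the corresponding simplex. Hence
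$$\#\mathcal W_{s-q,i}\ge\frac{i^q}{(q!)^2\beta^q}\ge(a/2)^q\ge e^{2q\beta}.$$
It follows that $g_{U_{j,i}}\ge e^{\gamma_j}$ for $j<s$ and $i\ge t/2$. This also holds for $j=s$, because every $g_U$ is at least $8$.

Along a chain from the root to a leaf, the weight rises from $0$ to at least $t$, in increments of at most $s\beta\le t/16$. The increments starting at a weight $i\ge t/2$ therefore sum to at least $t/4$. Thus $\ln H\ge t/4$ and $\ln\Lambda\ge t/8$. Finally, $a\asymp b$ and $\beta\asymp\ln b\asymp(\ln K)/s$, so $t\asymp sb\ln K$, as required.

*Many sweeps.* Let $s>c_0\ln K$ and $z=\ln(2+s/\ln K)$. Throughout this range, the claimed order is comparable to $(\ln K)^2/z$. Let $c_1>0$ be a small absolute constant. By (4.6), we may assume that $K$ is large and that $x=c_1(\ln K)/z\ge1$. In particular, $s\le K^{1/3}$.

Take all $\gamma_j=1$, $t=\lfloor x\rfloor$, and $m=\lfloor\sqrt K\rfloor\ge2048s$. The network uses the words of length at most $t$. Their number is
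$$\binom{s+t}{t}\le\bigl(e(1+s/x)\bigr)^x\le\bigl(e^{1+2z}/c_1\bigr)^x\le\sqrt K,$$
where the last inequality holds for small $c_1$ because $z\ge\ln2$. So the network fits. Every chain to a leaf has $t$ steps, and $g_U\ge K^{1/5}$ for large $K$. Hence $\ln\Lambda\gtrsim t\ln K\gtrsim(\ln K)^2/z$. ∎

The binomial count in the last step is the one familiar from checkpointing [9]. Theorem 4.6 shows that every fixed number of sweeps leaves stretched exponential growth. For $s\le K$, the worst case is polynomial in $K$ exactly when $s$ grows at least like a positive power of $K$.

**Remark 4.7 (Repeated sweeps of the OGR algorithm).** Theorem 4.6 also holds for the OGR algorithm of [2, Section 6.1], run without early stopping. Indeed, $D_K$ and $\lambda_K$ do not depend on the order of the basis, so the proof of Lemma 4.2 allows a new order in every sweep. For the lower bound, replace $B_k$ by $\delta^kB_k$. This changes neither the GR controls nor $\Lambda$. At each position $k$, the discriminatory value of a candidate $k'\ge k$ is multiplied by $\delta^{2k'}$. For small $\delta>0$, the OGR algorithm thus always chooses $k'=k$.

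The same experiments are spent more effectively if the repetitions take place immediately.

**Theorem 4.8 (Stability for visits in a row).** *Uniformly for $2\le s\le K$,*
$$\ln\Lambda_{\rm row}(K,s)\asymp\frac{(\ln K)^2}{\ln s}.$$

*Proof.* Lemma 4.3 gives the upper bound. By (4.6), we may assume that $K$ is large and $s\le K^{1/3}$. Take the complete $s$-ary tree of depth $d=\lfloor\ln K/(3\ln s)\rfloor\ge1$, which has at most $2K^{1/3}$ vertices. Represent each vertex by an interval of $\lfloor\sqrt K\rfloor$ indices, placing children before their parent and labeling them $1,\dots,s$.

This is a network of width $s$ with $H\ge K^{d/5}$. Condition (C1) holds because earlier blocks have had $s$ visits and later blocks none. Condition (C2) is void. Lemma 4.5 gives $\Lambda\ge K^{d/5}/2$. ∎

For fixed $s\ge2$, no other schedule improves this order of growth.

**Theorem 4.9 (Limits of schedules fixed in advance).** *For every integer $s\ge1$ there are $c(s)>0$ and $K(s)$ such that, for $K\ge K(s)$, every schedule $\pi$ of length at most $sK$ satisfies*
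$$\ln\Lambda(\pi)\ge c(s)(\ln K)^2 .$$

*Proof.* Put $S=2s$ and $L=\lfloor K^{1/(4S)}\rfloor$. At least $K/2$ indices are visited at most $S$ times; call them *rare*. Cut the schedule into $L$ consecutive windows of length at most $SK/L$. The *profile* of a rare index lists its number of visits in each window. There are at most $(L+1)^S\le2^SK^{1/4}$ profiles.

We successively choose blocks of $\lfloor\sqrt K\rfloor$ rare indices with a common profile, so that no window visits two different blocks. Suppose that at most $L/(4S^2)$ blocks have been chosen. They occupy at most $L/(4S)$ windows, which contain at most $K/4$ visits. At least $K/4$ rare indices avoid these windows. For large $K$, at least $\sqrt K$ of them share a profile and provide another block. We thus obtain more than $L/(4S^2)$ blocks.

The first visits to the indices of a block lie in one window, and first visits occur in increasing order. Hence the blocks are totally ordered. Arrange some of them as a complete $S$-ary tree, with children before parents, of the largest depth $d$ satisfying $2S^d\le L/(4S^2)$. For large $K$, this depth is at least $c'(s)\ln K$ with $c'(s)>0$.

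During a window that visits one block, the visit count is constant on every other block. So (C1) holds, and (C2) is void. Lemma 4.5 gives $\Lambda\ge K^{d/5}/(2\sqrt S)$. ∎

## 5. Improvement of the algorithm

By Theorem 4.9, polynomial stability with $O(K)$ visits requires a schedule that depends on the system. Lemma 4.1 indicates what to monitor: the ratio $\rho$, which the two steps compute anyway and which involves no laboratory data.

**Algorithm 5.1 (Greedy reconstruction with a ratio test).** For $k=1,\dots,K$:

1. Visit $k$.
2. Solve the fitting and discriminatory problems for $k$ again, obtaining $r$ and $\epsilon$.
3. If $|\Gamma(\epsilon)r|^2>2K\,Q(r)$, append $\epsilon$ and return to step 2. Otherwise discard $\epsilon$ and proceed to the next index.

An inner loop that restores stability also appears in double greedy methods [6]. Counting corrections by the growth of a determinant is standard in maximal-volume and rank-revealing methods [7, 8]. The point here is that the two original GR steps suffice.

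**Theorem 5.2 (Polynomial stability with fewer than $2K$ controls).** *For every identifiable problem, Algorithm 5.1 solves fewer than $3K$ discriminatory problems and returns fewer than $2K$ controls, for which $\Lambda\le2K^{3/2}$.*

*Proof.* Let $r_k$ be the residual of the first visit to $k$, scaled so that $\|r_k\|=1$. Once $k$ has been visited, let $\Delta$ be the Gram determinant of $r_1,\dots,r_k$ for the current form $Q$. Initially $\Delta=1$.

By (4.1), a first visit does not decrease $\Delta$, because $(v,t)\mapsto(v,\ell(v)+t)$ has determinant one. By (4.2), each control appended in step 3 multiplies $\Delta$ by at least $1+\rho>2K$. On the other hand, with $n$ controls we have $Q(r_j)\le n$, so Hadamard's inequality gives $\Delta\le n^K$.

If step 3 ever appended a $K$-th control, we would have $n\le2K$ at that moment, and hence $(2K)^K<\Delta\le(2K)^K$. Thus it appends at most $K-1$ controls. Exactly $K$ controls are discarded, which proves both counts.

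When the algorithm leaves an index, the last computed ratio is at most $2K$. Lemma 4.1(b) and monotonicity give $\lambda_K(Q)^2\le2K^2$. Therefore $\Lambda^2=n\lambda_K(Q)^2\le4K^3$. ∎

We do not claim that the exponent $3/2$ is optimal.

## 6. Conclusions

For identifiable linear systems and up to $K$ repetitions, we have determined the logarithm of the worst-case stability constant of the repeated GR algorithm up to absolute factors. Restarting the sweep helps slowly: polynomial stability takes polynomially many sweeps, even with the reordering of the OGR algorithm. Visiting each matrix twice in a row already gives quasi-polynomial growth, and no fixed schedule of linear length does better in order. A ratio test reaches a polynomial bound within the same budget.

These are worst-case statements for exactly solved subproblems. They do not describe typical systems, and they do not cover the nonlinear Hamiltonian problem.
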